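\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
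\newcommand{\dtv}{d_{\mathrm{tv}}}
\newcommand{\uarg}{\,\cdot\,}

\title[Recurrence and containment in adaptive MCMC]{A sharp threshold for recurrence to imply containment in smooth adaptive Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adaptive Markov chain Monte Carlo (MCMC) algorithms on unbounded spaces are usually validated with simultaneous drift conditions, which ensure a form of stability known as containment. We determine when mere recurrence is enough. We assume that the transitions have smooth likelihood ratios, that the parameter moves by $O(k^{-\alpha})$ at iteration $k$, and that the non-adaptive stationary chains have $\beta$-mixing coefficients $O(n^{-r})$, uniformly in the parameter. If $\alpha(r+1)>3/2$, then containment is equivalent to almost sure recurrence, and on the event of recurrence the strong law of large numbers holds for every function with a moment of order greater than one. If $(\alpha-1/2)(r+1)>1$, then the law of the entire infinite trajectory of a recurrent algorithm is a total variation limit of laws which eventually consist of exactly stationary Markov blocks. Neither threshold can be lowered. The second result gives a central limit theorem for convergent adaptations, under the classical moment condition for stationary mixing sequences. For Gaussian random-walk Metropolis with a positive continuous target and constrained covariances, smoothness is automatic, and the mixing rate is needed for only one non-adaptive chain.
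\end{abstract}

\maketitle

\section{Introduction}

The adaptive Metropolis (AM) algorithm \cite{hst} tunes the covariance of a random-walk proposal using the samples drawn so far. Like many later adaptive Markov chain Monte Carlo (MCMC) algorithms \cite{andrieu-thoms,vihola-ram}, it changes its parameter slightly at every iteration. Each transition leaves the target $\pi$ invariant, but the adaptive process does not. On an unbounded space, the small perturbations might push the chain ever further into the tails.

Much of the convergence theory is devoted to excluding this. Martingale arguments rely on drift conditions which hold simultaneously for many parameter values \cite{andrieu-moulines,atchade-fort,atchade-fort-2,fmp,saksman-vihola}. The coupling argument of Roberts and Rosenthal \cite{roberts-rosenthal} requires \emph{containment}: the convergence time from the current state and parameter must be bounded in probability. Containment has in turn been verified by simultaneous drift \cite{brr}, by switching adaptation off outside a compact set \cite{craiu}, or by assuming that the adaptive process is tight \cite{chotard}. Simultaneous drift or contraction conditions also underlie recent quantitative bounds \cite{brown-rosenthal} and the theory of increasingly rare adaptation \cite{air,hofstadler-rudolf}. Laitinen and Vihola \cite{laitinen-vihola} treat continuous and increasingly rare adaptation in a common framework, and point to stability as a difficult remaining problem.

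Roberts and Rosenthal asked whether containment can be weakened to \emph{recurrence}, which only requires infinitely many returns to a region where the chain mixes, however rare these returns are. Yang \cite{yang} gave a counterexample under diminishing adaptation, and positive results under stronger conditions. Recurrence is essentially necessary for a law of large numbers (Remark \ref{rem:necessary}), so one cannot hope to assume less.

We show that recurrence suffices for a broad class of algorithms, and find where it ceases to suffice. We assume smooth likelihood ratios, parameter increments $O(k^{-\alpha})$ and a uniform mixing rate $O(n^{-r})$ for the non-adaptive \emph{stationary} chains, but no drift or minorisation condition (Section \ref{sec:framework}). The starting point is that the two types of adaptation discussed in \cite{laitinen-vihola} are related by a change of measure (Section \ref{sec:change}). If $\alpha(r+1)>3/2$, this leads to a zero--one law, by which recurrence is equivalent to containment and implies the strong law of large numbers (Section \ref{sec:recurrence}). If $(\alpha-1/2)(r+1)>1$, a recurrent algorithm can be coupled to agree \emph{for all time}, with probability arbitrarily close to one, with a sampler which is eventually exactly stationary. This yields a central limit theorem for convergent adaptations (Section \ref{sec:exact}). We then apply the results to random-walk Metropolis algorithms (Section \ref{sec:rwm}), show that the thresholds for the strong law and for the coupling cannot be lowered (Section \ref{sec:sharp}), and close with a discussion (Section \ref{sec:discussion}).

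Several ingredients are classical. The change of measure is in the spirit of Kakutani \cite{kakutani}, exact samples are inserted as in Berbee's coupling \cite{berbee}, and comparison with a frozen transition goes back to \cite{roberts-rosenthal}. Recurrence plays a related role in the Kushner--Clark lemma of stochastic approximation \cite{kushner-clark}.

\section{Generic adaptive MCMC and recurrence}
\label{sec:framework}

Let $\pi$ be a probability on a standard Borel space $\X$, and let the parameter set $\Sp$ be a Borel subset of a separable Banach space. An iteration may produce auxiliary variables, such as a proposal, with values in a standard Borel space $\U$. We therefore describe it by a probability kernel $K_s(x,\uarg)$ from $\Sp\times\X$ to $\X\times\U$, and assume that $P_s(x,A)=K_s(x,A\times\U)$ is $\pi$-invariant for every $s\in\Sp$.

Let $(X_k,U_k)_{k\ge0}$ be the coordinates on $\Omega=(\X\times\U)^{\mathbb N}$ and $(\F_k)_{k\ge 0}$ their natural filtration. The law $\P$ of the algorithm has an arbitrary initial distribution and satisfies the following:

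\begin{assumption}\label{a:markov}
The maps $S_k:\Omega\to\Sp$ are $\F_k$-measurable, and
$$
\P\big((X_{k+1},U_{k+1})\in\uarg\mid\F_k\big)=K_{S_k}(X_k,\uarg),\qquad k\ge0.
$$
\end{assumption}

Conditional laws given $\F_k$ always refer to the versions obtained by composing kernels. Because the spaces are standard Borel, all densities below have jointly measurable versions.

\begin{assumption}[Smooth transitions]\label{a:smooth}
For every $p\ge2$ there are $c_p<\infty$ and $\epsilon_p>0$ such that, for all $x\in\X$ and $\|s-s'\|\le\epsilon_p$, we have $K_s(x,\uarg)\ll K_{s'}(x,\uarg)$ and
$$
\int\bigg(\frac{\ud K_s(x,\uarg)}{\ud K_{s'}(x,\uarg)}\bigg)^p\ud K_{s'}(x,\uarg)\le\exp\big(c_p\|s-s'\|^2\big).
$$
\end{assumption}

This is stronger than the total variation Lipschitz condition used in \cite{andrieu-moulines,laitinen-vihola}. It holds for Gaussian random-walk Metropolis with constrained covariances (Section \ref{sec:rwm}). It can also be enforced by jittering the parameter.

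\begin{example}\label{ex:jitter}
Let $\{P'_u\}_{u\in\R^d}$ be any measurable family of $\pi$-invariant transitions. Let $K_s$ draw $U\sim N(s,\sigma^2I)$ and then move according to $P'_U$. Then \ref{a:smooth} holds with $c_p=p(p-1)/(2\sigma^2)$.
\end{example}

\begin{assumption}[Step sizes]\label{a:steps}
There are $\alpha\in(0,1]$ and $C<\infty$ such that $\|S_k-S_{k-1}\|\le Ck^{-\alpha}$ on $\Omega$ for all $k\ge1$.
\end{assumption}

Apart from \ref{a:steps}, the adaptation rule is arbitrary. We measure mixing by
$$
\delta_n(s,x)=\dtv\big(P_s^n(x,\uarg),\pi\big),\qquad\text{where}\quad \dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|.
$$
This quantity is non-increasing in $n$. Its average under $\pi$ is the $\beta$-mixing coefficient of the stationary chain.

\begin{assumption}[Mixing under stationarity]\label{a:mixing}
There are $r>0$ and $C<\infty$ such that
$$
\int\delta_n(s,x)\,\pi(\ud x)\le Cn^{-r}\qquad\text{for all $s\in\Sp$ and $n\ge1$.}
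$$
\end{assumption}

We say that \emph{containment} holds if
\begin{equation}\label{eq:containment}
\lim_{\ell\to\infty}\limsup_{n\to\infty}\E[\delta_\ell(S_n,X_n)]=0.
\end{equation}
This agrees with the definition in \cite{roberts-rosenthal} when each $P_s$ is ergodic from every state. The event of \emph{recurrence} is
$$
\Rec=\Big\{\liminf_{n\to\infty}\delta_\ell(S_n,X_n)<1\text{ for some }\ell\ge1\Big\}.
$$
We relate these notions to each other and to the law of large numbers
\begin{equation}\label{eq:lln}
\frac1n\sum_{k=1}^n\varphi(X_k)\xrightarrow{n\to\infty}\pi(\varphi).
\end{equation}

\begin{remark}\label{rem:necessary}
Call $B\subset\X$ \emph{regular} if $\sup_{s\in\Sp,\,x\in B}\delta_\ell(s,x)<1$ for some $\ell$. Every trajectory which visits a regular set infinitely often belongs to $\Rec$. Hence, if $B$ is regular and $\pi(B)>0$, then \eqref{eq:lln} fails for $\varphi=\one_B$ everywhere outside $\Rec$. In the setting of Section \ref{sec:rwm}, the complement of $\Rec$ is exactly the event $\{|X_n|\to\infty\}$.
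\end{remark}

We write $\bar\varphi=\varphi-\pi(\varphi)$, denote the norm of $L^b(\pi)$ by $\|\uarg\|_b$, and let $\mathsf E_s$ be the expectation for the stationary Markov chain with transition $P_s$. The letter $c$ denotes positive finite constants, which may change between appearances. Note that \ref{a:mixing} implies
\begin{equation}\label{eq:l1-decay}
\|P_s^n\bar\varphi\|_1\le 2Cn^{-r}\|\bar\varphi\|_\infty .
\end{equation}

\section{Increasingly rare adaptation as a change of measure}
\label{sec:change}

In this section we assume only \ref{a:markov}--\ref{a:steps}. If we couple two algorithms step by step, the error is the sum of the differences between their parameters. With likelihood ratios, only the sum of the \emph{squared} differences matters.

\begin{lemma}\label{lem:change}
Let $p\ge2$, $1/p+1/q=1$ and $n<N<\infty$. For $n\le k<N$, let $S_k'$ be $\F_k$-measurable parameters with $\|S_k-S_k'\|\le z_k\le\epsilon_p$, where $z_k$ are constants, and put $z=\sum_kz_k^2$. Let $\P'$ be a law under which the transitions from these times use $K_{S_k'}$. Then, for every $\F_N$-measurable $F\ge0$,
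\begin{equation}\label{eq:holder}
\E[F\mid\F_n]\le e^{c_pz/p}\,\E'[F^q\mid\F_n]^{1/q}.
\end{equation}
If $p=2$ and $0\le F\le1$, then
\begin{equation}\label{eq:tv}
\big|\E[F\mid\F_n]-\E'[F\mid\F_n]\big|\le(e^{c_2z}-1)^{1/2},
\end{equation}
and this remains true for $N=\infty$.
\end{lemma}
\begin{proof}
Given $\F_n$, the density of $\P$ with respect to $\P'$ on $\F_N$ is
$$
Z=\prod_{k=n}^{N-1}\frac{\ud K_{S_k}(X_k,\uarg)}{\ud K_{S'_k}(X_k,\uarg)}(X_{k+1},U_{k+1}).
$$
Successive conditioning and \ref{a:smooth} give $\E'[Z^p\mid\F_n]\le e^{c_pz}$, so \eqref{eq:holder} is H\"older's inequality. For \eqref{eq:tv}, use $\E'[|Z-1|\mid\F_n]^2\le\E'[Z^2\mid\F_n]-1$. The case $N=\infty$ follows because cylinder sets determine the total variation distance.
\end{proof}

Applying \eqref{eq:tv} to two constant parameters gives
\begin{equation}\label{eq:lipschitz}
|\delta_n(s,x)-\delta_n(s',x)|\le\dtv\big(P_s^n(x,\uarg),P_{s'}^n(x,\uarg)\big)\le c\sqrt n\,\|s-s'\|
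\end{equation}
whenever $\sqrt n\|s-s'\|\le\epsilon_2$. Taking $c\ge1/\epsilon_2$ makes this valid for all $s,s'\in\Sp$.

Fix $a>0$ and divide time into blocks. For $j\ge1$, let
$$
L_j=\lceil j^a\rceil,\qquad\tau_j=L_1+\dots+L_{j-1},\qquad I_j=\{\tau_j,\ldots,\tau_{j+1}-1\}.
$$
For $j\ge2$, we attach to the block $I_j$ the parameter
$$
\theta_j=S_{\tau_{j-1}},
$$
which is known \emph{one full block in advance}. Since $\tau_j\asymp j^{a+1}$, assumption \ref{a:steps} gives, for $j\ge4$,
\begin{equation}\label{eq:eta}
L_j\|S_k-S_{k'}\|^2\le\eta_j:=c\,j^{3a-2\alpha(a+1)}\qquad\text{for all }k,k'\in[\tau_{j-2},\tau_{j+1}].
\end{equation}

Let $\P^m$ be the law of the algorithm which follows $\P$ until time $\tau_m$, and then uses $K_{\theta_j}$ for the transitions from all times $k\in I_j$, $j\ge m$. It computes $S_k$ from its own history by the original rule, but updates its transition increasingly rarely, as in \cite{air}.

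\begin{proposition}\label{prop:air}
If $3a+1<2\alpha(a+1)$, then $\dtv(\P,\P^m)\to0$ as $m\to\infty$.
\end{proposition}
\begin{proof}
We have $\sum_j\eta_j<\infty$. Apply \eqref{eq:tv} with $n=\tau_m$, $N=\infty$ and $z=\sum_{j\ge m}\eta_j$.
\end{proof}

A suitable $a$ exists whenever $\alpha>1/2$. A late switch from continuous to increasingly rare adaptation is then almost undetectable, even from the whole infinite trajectory. No ergodicity is needed for this.

\section{Recurrence, containment and the strong law}
\label{sec:recurrence}

Throughout this section, we assume \ref{a:markov}--\ref{a:mixing} and $\alpha(r+1)>3/2$. Taking $a$ slightly larger than $1/r$, we may fix $a$ and $q_0\in(1,2]$ such that
\begin{equation}\label{eq:a}
3a<2\alpha(a+1)\qquad\text{and}\qquad ar>q_0.
\end{equation}
Then $\eta_j\to0$ and $\sum_jL_j^{-r/q_0}<\infty$. The errors $\eta_j$ need not be summable, so we cannot simply add them up. Instead, we propagate from block to block the property of being dominated by a multiple of $\pi$.

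Let $\rho_n(s,x,\uarg)\in[0,\infty]$ be the density of $P_s^n(x,\uarg)$ with respect to $\pi$, with the value $\infty$ on a $\pi$-null set carrying the singular part. Writing $\rho=\rho_n(s,x,\uarg)$, we have
\begin{equation}\label{eq:density}
\one(\rho(y)\le2)P_s^n(x,\ud y)\le2\pi(\ud y)\qquad\text{and}\qquad P_s^n(x,\{\rho>2\})\le2\delta_n(s,x),
\end{equation}
where the latter holds because $\pi(\rho>2)\le\frac12P_s^n(x,\{\rho>2\})$. Define
$$
G_j=\big\{\rho_{L_j}(\theta_j,X_{\tau_j},X_{\tau_{j+1}})\le2\big\}\in\F_{\tau_{j+1}}\qquad\text{and}\qquad\Delta_j=\delta_{L_j}(\theta_j,X_{\tau_j}),
$$
and call block $j$ \emph{good} if $G_j$ occurs. The key estimate says that the block after a good one is comparable with a stationary Markov chain.

\begin{lemma}\label{lem:key}
For every $q\in(1,2]$ there are $c$ and $j_0$, depending only on $q$, $a$ and the constants in \ref{a:smooth} and \ref{a:steps}, such that for all $j\ge j_0$ and all measurable $F\ge0$,
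$$
\E\big[\one_{G_{j-1}}F(\theta_j,X_{\tau_j},\ldots,X_{\tau_{j+1}})\bigm|\F_{\tau_{j-1}}\big]\le c\,\sup_{s\in\Sp}\mathsf E_s\big[F(s,X_0,\ldots,X_{L_j})^q\big]^{1/q}.
$$
\end{lemma}
\begin{proof}
Apply \eqref{eq:holder} with $\P'=\P^{j-1}$, $n=\tau_{j-1}$ and $N=\tau_{j+1}$. By \eqref{eq:eta}, this is allowed for large $j$, with $z=\eta_{j-1}+\eta_j\le1$. Both $\theta_{j-1}$ and $\theta_j$ are $\F_{\tau_{j-1}}$-measurable. Under $\P^{j-1}$ and given $\F_{\tau_{j-1}}$, the law of $X_{\tau_j}$ restricted to $G_{j-1}$ is at most $2\pi$ by \eqref{eq:density}, and the next $L_j$ steps use the fixed transition $P_{\theta_j}$. The conditional expectation of $\one_{G_{j-1}}F^q$ under $\P^{j-1}$ is therefore at most $2\sup_s\mathsf E_s[F^q]$.
\end{proof}

\begin{lemma}[Zero--one law]\label{lem:zero-one}
Almost surely, $\one_{G_j}\to\one_{\Rec}$, and $\sum_j\Delta_j<\infty$ on $\Rec$. Moreover, with $c$ independent of $\ell\ge1$,
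\begin{equation}\label{eq:contained-on-R}
\limsup_{k\to\infty}\E\big[\one_{\Rec}\,\delta_\ell(S_k,X_k)\big]\le c\,\ell^{-r/2}.
\end{equation}
\end{lemma}
\begin{proof}
We first show that good blocks persist. Apply Lemma \ref{lem:key} with $q=q_0$ to $F=\one(\rho_{L_j}(s,x_0,x_{L_j})>2)$ and to $F=\delta_{L_j}(s,x_0)$. By \eqref{eq:density} and \ref{a:mixing},
\begin{equation}\label{eq:persist}
\P(G_{j-1}\setminus G_j)+\E[\one_{G_{j-1}}\Delta_j]\le c\,L_j^{-r/q_0}\qquad\text{for }j\ge j_0.
\end{equation}
The right-hand side is summable, so almost surely a good block is followed by a bad one only finitely often. With $G=\{G_j\text{ infinitely often}\}$, we obtain that $\one_{G_j}\to\one_G$, and that $\sum_j\Delta_j<\infty$ on $G$, almost surely.

Next we show that $\Rec\subset G$ almost surely. Fix $\ell$, and let $n\in I_{j-2}$ with $j$ so large that $\tau_j-n\ge\ell$. The terms $o(1)$ below are deterministic and vanish as $j\to\infty$. Use \eqref{eq:tv} with $\P'=\P^j$ on block $j$, together with \eqref{eq:density}, and then \eqref{eq:lipschitz} and \eqref{eq:eta}, to get
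$$
\P(G_j^c\mid\F_{\tau_j})\le\min\{1,2\Delta_j\}+o(1)\le\min\{1,2\delta_{L_j}(S_n,X_{\tau_j})\}+o(1).
$$
By \eqref{eq:tv} with $S_k'=S_n$ for $n\le k<\tau_j$, the law of $X_{\tau_j}$ given $\F_n$ is within $\delta_\ell(S_n,X_n)+o(1)$ of $\pi$ in total variation. Since $S_n$ is $\F_n$-measurable, \ref{a:mixing} yields
$$
\P(G_j^c\mid\F_n)\le\delta_\ell(S_n,X_n)+2CL_j^{-r}+o(1).
$$
For fixed $J$, let $H_J=\bigcap_{j\ge J}G_j^c$. By L\'evy's zero--one law, almost surely
$$
\one_{H_J}=\lim_{n\to\infty}\P(H_J\mid\F_n)\le\liminf_{n\to\infty}\delta_\ell(S_n,X_n).
$$
This holds for all $\ell$ and $J$, so $\P(\Rec\setminus G)=0$.

Finally, let $k\in I_j$. Lemma \ref{lem:key} with $q=2$ gives $\E[\one_{G_{j-1}}\delta_\ell(\theta_j,X_k)]\le c\ell^{-r/2}$, and by \eqref{eq:lipschitz} we may replace $\theta_j$ by $S_k$ at a cost $o(1)$. This proves \eqref{eq:contained-on-R} with $G$ in place of $\Rec$. Outside $\Rec$, we have $\delta_\ell(S_k,X_k)\to1$ for every $\ell$. Hence $\P(G\setminus\Rec)\le c\ell^{-r/2}$ for every $\ell$, and $G=\Rec$ almost surely.
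\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:main}
Suppose that \ref{a:markov}--\ref{a:mixing} hold with $\alpha(r+1)>3/2$.
\begin{enumerate}[(i)]
\item\label{it:slln} If $\varphi\in L^b(\pi)$ for some $b>1$, then \eqref{eq:lln} holds almost surely on $\Rec$.
\item\label{it:cont} Containment holds if and only if $\P(\Rec)=1$. More precisely, the limit in \eqref{eq:containment} equals $\P(\Rec^c)$.
\item\label{it:erg} We have $\limsup_n\dtv\big(\P(X_n\in\uarg),\pi\big)\le\P(\Rec^c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim \eqref{it:cont} follows from \eqref{eq:contained-on-R}, because $\delta_\ell(S_n,X_n)\to1$ outside $\Rec$. For fixed $\ell$, \eqref{eq:tv} with $S_k'=S_n$ gives
\begin{equation}\label{eq:marginal}
\dtv\big(\P(X_{n+\ell}\in\uarg),\pi\big)\le\E[\delta_\ell(S_n,X_n)]+o(1)\qquad\text{as }n\to\infty,
\end{equation}
so \eqref{it:erg} follows from \eqref{it:cont}.

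For \eqref{it:slln}, we may assume $\varphi\ge0$. Choose $q\in(1,2]$ with $q^2\le b$, and define for large $j$
$$
\xi_j=\one_{G_{j-1}}\bigg|\frac1{L_j}\sum_{k\in I_j}\bar\varphi(X_k)\bigg|.
$$
Lemma \ref{lem:key} and Minkowski's inequality give $\E[\xi_j^q]\le c\|\bar\varphi\|_{q^2}^q$. The same lemma gives
$$
\E[\xi_j\mid\F_{\tau_{j-1}}]\le c\,\sup_{s\in\Sp}\mathsf E_s\bigg[\bigg|\frac1{L_j}\sum_{i<L_j}\bar\varphi(X_i)\bigg|^q\bigg]^{1/q}\xrightarrow{j\to\infty}0.
$$
For bounded $\varphi$, the convergence holds because the covariances vanish uniformly in $s$ by \eqref{eq:l1-decay}. It extends to our $\varphi$ by approximation in $L^q(\pi)$.

Since $\xi_j$ is $\F_{\tau_{j+1}}$-measurable, the variables $\xi_j'=\xi_j-\E[\xi_j\mid\F_{\tau_{j-1}}]$ are martingale differences along even $j$, and also along odd $j$. We have $\sum_j\E|\xi_j'/j|^q<\infty$ with $q\in(1,2]$, so $\sum_j\xi_j'/j$ converges almost surely \cite[Theorem 2.17]{hall-heyde}. Kronecker's lemma now gives $J^{-1}\sum_{j\le J}\xi_j\to0$ almost surely.

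On $\Rec$, all but finitely many blocks are good. Since $L_j\le c\,\tau_{J+1}/J$ for $j\le J$, we obtain \eqref{eq:lln} along $n=\tau_{J+1}-1$. The full sequence converges because $\varphi\ge0$ and $\tau_{J+1}/\tau_J\to1$.
\end{proof}

Recurrence does not follow from the assumptions (Theorem \ref{thm:sharp-1}). However, a non-adaptive burn-in makes it as likely as we wish, uniformly over adaptation rules, provided that the initial transition is ergodic from the initial state. This requires no stability assumption.

\begin{corollary}\label{cor:burn-in}
Under the conditions of Theorem \ref{thm:main}, there are $c,\kappa>0$, depending only on the constants in \ref{a:smooth}--\ref{a:mixing}, such that if $n_0\ge1$ and $S_k=S_0$ for all $k\le n_0$, then
$$
\P(\Rec^c)\le c\,n_0^{-\kappa}+\E\big[\delta_{\lfloor n_0/2\rfloor}(S_0,X_0)\big].
$$
\end{corollary}
\begin{proof}
We may assume that $n_0$ is large. Let $m$ be the largest index with $\tau_{m+1}\le n_0$, so that $\tau_m\ge n_0/2$ and $m\asymp n_0^{1/(a+1)}$. By \eqref{eq:density} and \ref{a:mixing},
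$$
\P(G_m^c)\le\E\big[\min\{1,2\delta_{L_m}(S_0,X_{\tau_m})\}\big]\le2CL_m^{-r}+\E[\delta_{\tau_m}(S_0,X_0)].
$$
Lemma \ref{lem:zero-one} gives $\P(\Rec^c)\le\P(G_m^c)+\sum_{j>m}\P(G_{j-1}\setminus G_j)$, and the sum is at most $c\,m^{1-ar/q_0}$ by \eqref{eq:persist}.
\end{proof}

\section{Exact stationarity and the central limit theorem}
\label{sec:exact}

Call a law $\Q$ on $\Omega$ \emph{blockwise stationary} if there are deterministic times $t_1<t_2<\cdots$ and $\F_{t_{j-1}}$-measurable parameters $\theta_j$ with the following property: for all large $j$, conditionally on $\F_{t_{j-1}}$, the process $(X_k)_{t_j\le k<t_{j+1}}$ is a Markov chain with initial law $\pi$ and transition $P_{\theta_j}$. Such a sampler keeps learning from its past, yet eventually every $X_k$ has exactly the law $\pi$.

We now assume $(\alpha-1/2)(r+1)>1$. This implies $\alpha>1/2$, $r>1$ and $\alpha(r+1)>3/2$. It also allows us to choose $a>1/r$ with $3a+1<2\alpha(a+1)$. Both Proposition \ref{prop:air} and the results of Section \ref{sec:recurrence} then apply to the same blocks.

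\begin{theorem}\label{thm:exact}
Suppose that \ref{a:markov}--\ref{a:mixing} hold with $(\alpha-1/2)(r+1)>1$. Then there are laws $\Q^m$ on $\Omega$, which are blockwise stationary with $t_j=\tau_j$ and $\theta_j=S_{\tau_{j-1}}$ for all $j>m$, such that
$$
\lim_{m\to\infty}\dtv(\P,\Q^m)=\P(\Rec^c).
$$
In particular, if $\P(\Rec)=1$, then the law of the infinite sequence $(X_{\tau_j})_{j>m}$ converges in total variation, as $m\to\infty$, to that of an infinite sequence of independent draws from $\pi$.
\end{theorem}
\begin{proof}
We obtain $\Q^m$ from $\P^m$ by modifying the last transition of each block $j\ge m$. Write $\rho=\rho_{L_j}(\theta_j,X_{\tau_j},\uarg)$. When this transition produces the state $y$, we toss a coin and keep $y$ with probability $\min\{1,1/\rho(y)\}$. Otherwise, we replace it by a draw from $\Delta_j^{-1}(1-\rho)_+\,\pi$.

Given $\F_{\tau_j}$, the kept states have the sub-probability law $\min\{1,\rho\}\,\pi$, whose mass is $1-\Delta_j$. So a replacement occurs with conditional probability $\Delta_j$, and $X_{\tau_{j+1}}$ has conditional law $\pi$. The parameter $\theta_{j+1}$ is $\F_{\tau_j}$-measurable, and the transitions between times in $I_{j+1}$ are unmodified. Hence $\Q^m$ is blockwise stationary as claimed, and $(X_{\tau_j})_{j>m}$ are independent under $\Q^m$.

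To compare $\Q^m$ with $\P^m$, run $\P^m$ and toss the coins, but ignore their outcomes. The two processes can be coupled to agree unless some coin calls for a replacement. For $\epsilon>0$, splitting according to whether $\sum_{j\ge m}\Delta_j>\epsilon$ gives
\begin{align*}
\dtv(\P^m,\Q^m)&\le\P^m\Big(\sum_{j\ge m}\Delta_j>\epsilon\Big)+\sum_{j\ge m}\E^m\big[\Delta_j\one(\Delta_m+\dots+\Delta_j\le\epsilon)\big]\\
&\le\P\Big(\sum_{j\ge m}\Delta_j>\epsilon\Big)+\dtv(\P,\P^m)+\epsilon.
\end{align*}
Lemma \ref{lem:zero-one} and Proposition \ref{prop:air} now give $\limsup_m\dtv(\P,\Q^m)\le\P(\Rec^c)$.

Conversely, by \ref{a:mixing} and \eqref{eq:lipschitz}, the expectation of $\delta_\ell(S_{\tau_j},X_{\tau_j})$ under $\Q^m$ is at most $C\ell^{-r}+o(1)$ as $j\to\infty$. Thus $\Q^m(\Rec^c)\le C\ell^{-r}$ for every $\ell$, and so $\dtv(\P,\Q^m)\ge\P(\Rec^c)$.
\end{proof}

Theorem \ref{thm:exact} transfers estimates for stationary chains to the adaptive process. We use it to prove a central limit theorem. Condition \eqref{it:ibragimov} below is Ibragimov's condition \cite{ibragimov} for a stationary sequence with mixing rate $n^{-r}$, so adaptation costs no additional moments.

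\begin{theorem}\label{thm:clt}
Suppose that the conditions of Theorem \ref{thm:exact} hold, $\P(\Rec)=1$, and $S_k$ converges in probability to a constant $s_\infty\in\Sp$. Assume that either
\begin{enumerate}[(a)]
\item\label{it:ibragimov} $\varphi\in L^b(\pi)$ for some $b>2r/(r-1)$, or
\item\label{it:gap} $\varphi\in L^2(\pi)$, and there is $\gamma<1$ such that $\|P_s\bar f\|_2\le\gamma\|\bar f\|_2$ for all $s\in\Sp$ and $f\in L^2(\pi)$.
\end{enumerate}
Then $n^{-1/2}\sum_{k=1}^n\bar\varphi(X_k)\to N(0,\sigma_\varphi^2)$ in distribution, where
$$
\sigma_\varphi^2=\pi(\bar\varphi^2)+2\sum_{i\ge1}\pi(\bar\varphi\,P_{s_\infty}^i\bar\varphi).
$$
\end{theorem}
\begin{proof}
Write $\theta(k)=\theta_j$ for $k\in I_j$. For a jointly measurable family $f=(f_s)$ of centred functions in $L^2(\pi)$, put $v(f)=\sup_s\sum_{i\ge0}|\pi(f_sP_s^if_s)|$. Under $\Q^m$, a sum of $L$ consecutive terms $f_{\theta(k)}(X_k)$ within a block $j>m$ is centred given $\F_{\tau_{j-1}}$, and has second moment at most $2Lv(f)$. Such sums are orthogonal when their block indices differ by at least two. Separating even and odd blocks, the sum over $\tau_{m+1}\le k\le n$ has second moment at most $4nv(f)$. We apply Chebyshev's inequality, let $n\to\infty$ and then $m\to\infty$, and obtain from Theorem \ref{thm:exact} that
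\begin{equation}\label{eq:transfer}
\limsup_{n\to\infty}\P\bigg(\Big|\sum_{k=1}^nf_{\theta(k)}(X_k)\Big|>t\sqrt n\bigg)\le\frac{4v(f)}{t^2}\qquad\text{for all }t>0.
\end{equation}

We next reduce to bounded $\varphi$. Set $b=2$ in case \eqref{it:gap}. In both cases, for centred $f,f'\in L^b(\pi)$,
$$
\sup_{s\in\Sp}\sum_{i\ge0}|\pi(fP_s^if')|\le c\|f\|_b\|f'\|_b.
$$
This is immediate in case \eqref{it:gap}. In case \eqref{it:ibragimov}, Davydov's covariance inequality \cite[Corollary A.2]{hall-heyde} bounds the $i$th term by $c\,i^{-r(1-2/b)}\|f\|_b\|f'\|_b$ for $i\ge1$, and $r(1-2/b)>1$. Thus, if bounded functions $\psi$ tend to $\varphi$ in $L^b(\pi)$, then $v(\bar\varphi-\bar\psi)\to0$ and $\sigma_\psi^2\to\sigma_\varphi^2$. By \eqref{eq:transfer} and the approximation theorem for weak convergence \cite[Theorem 3.2]{billingsley}, it suffices to treat bounded $\varphi$.

Fix $N\ge1$ and let $g_s=\sum_{i=0}^{N-1}P_s^i\bar\varphi$, so that $\bar\varphi=g_s-P_sg_s+P_s^N\bar\varphi$. By \eqref{eq:lipschitz}, the functions $g_s$, $P_s^N\bar\varphi$ and $h_s=P_sg_s^2-(P_sg_s)^2$ are bounded and Lipschitz in $s$, uniformly on $\X$. The martingale decomposition of \cite{andrieu-moulines,laitinen-vihola} becomes
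$$
\sum_{k=1}^n\bar\varphi(X_k)=M_n+A_n+R_n+\sum_{k=1}^nP_{S_k}^N\bar\varphi(X_k),
$$
where $R_n=P_{S_0}g_{S_0}(X_0)-P_{S_n}g_{S_n}(X_n)$ is bounded and
$$
M_n=\sum_{k=1}^n\big[g_{S_{k-1}}(X_k)-P_{S_{k-1}}g_{S_{k-1}}(X_{k-1})\big],\qquad A_n=\sum_{k=1}^n(g_{S_k}-g_{S_{k-1}})(X_k).
$$
Here $A_n=o(\sqrt n)$, because $\alpha>1/2$. The martingale $M_n$ has bounded differences, with conditional variances $h_{S_{k-1}}(X_{k-1})$. Their averages converge in probability to $\sigma_N^2=\pi(h_{s_\infty})$, by the convergence of $S_k$ and Theorem \ref{thm:main}\eqref{it:slln}. Hence $M_n/\sqrt n\to N(0,\sigma_N^2)$ in distribution \cite[Corollary 3.1]{hall-heyde}.

In the last sum, replacing $S_k$ by $\theta(k)$ costs $o(\sqrt n)$, because $\sum_k\|S_k-\theta(k)\|^2<\infty$ by \eqref{eq:eta}. We may then apply \eqref{eq:transfer} with $f_s=P_s^N\bar\varphi$. By \eqref{eq:l1-decay}, $v(f)\le c\sum_{i\ge N}i^{-r}$, which vanishes as $N\to\infty$. Finally, with $s=s_\infty$,
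$$
\sigma_N^2=\pi\big((\bar\varphi-P_s^N\bar\varphi)(g_s+P_sg_s)\big)=\pi\big(\bar\varphi\,(g_s+P_sg_s)\big)+O(N^{1-r})\xrightarrow{N\to\infty}\sigma_\varphi^2.
$$
A second application of the approximation theorem completes the proof.
\end{proof}

Theorem \ref{thm:clt} adds to the existing theory even when a drift condition is available.

\begin{example}[Polynomial drift]
Suppose, as in \cite{atchade-fort-2}, that for some $V:\X\to[1,\infty)$ and $\vartheta\in(0,1)$, we have $\pi(V^{1-\vartheta})<\infty$ and, for all $s\in\Sp$,
$$
P_sV\le V-cV^{1-\vartheta}+c'\qquad\text{and}\qquad\delta_n(s,x)\le c'\,n^{1-1/\vartheta}V^{1-\vartheta}(x).
$$
Then \ref{a:mixing} holds with $r=1/\vartheta-1$. Sublevel sets of $V$ are regular, and the usual supermartingale argument shows that one of them is visited infinitely often, so $\P(\Rec)=1$. If \ref{a:smooth} holds, \ref{a:steps} holds with $\alpha=1$, and $S_k\to s_\infty$, then Theorem \ref{thm:clt} applies whenever $\vartheta<1/2$ and $|\varphi|\le cV^u$ with $0\le u<1/2-\vartheta$. In \cite[Theorem 2.3 and Corollary 2.6]{atchade-fort-2}, which does not need \ref{a:smooth}, this range requires an extra hypothesis on the adaptive process, verified there for $\vartheta<1/3$.
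\end{example}

\section{Random-walk Metropolis adaptation}
\label{sec:rwm}

We consider the constrained random-walk setting of \cite{laitinen-vihola}, without a compact state space.

\begin{assumption}\label{a:rwm}
The target $\pi$ has a positive continuous density on $\X=\R^d$. The set $\Sp$ consists of the symmetric matrices with eigenvalues in $[\lambda,\Lambda]\subset(0,\infty)$, and $K_s$ is the random-walk Metropolis step with $N(0,s)$ increments, with the proposal as its auxiliary variable. For some $r_0>0$, the single transition $P_{\lambda I}$ satisfies $\int\delta_n(\lambda I,x)\pi(\ud x)=O(n^{-r_0})$.
\end{assumption}

The next lemma passes from one transition to the whole family by a weak Poincar\'e inequality, following the comparison method of \cite{alpw}.

\begin{lemma}\label{lem:rwm}
Assumption \ref{a:rwm} implies \ref{a:smooth}, and \ref{a:mixing} for every $r\in(0,r_0)$. Moreover, $\Rec^c=\{|X_n|\to\infty\}$.
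\end{lemma}
\begin{proof}
Let $\phi_s$ be the density of $N(0,s)$. The acceptance probability does not depend on $s$, so the integral in \ref{a:smooth} equals $\int\phi_s^p\phi_{s'}^{1-p}$. This is a finite smooth function of positive definite $(s,s')$ near the diagonal, where it attains its minimum value $1$. Taylor's formula and the compactness of $\Sp$ give \ref{a:smooth}.

For any closed ball $B$ there is $\epsilon\in(0,1/2]$ such that $P_s(x,\uarg)\ge\epsilon\nu$ for all $x\in B$ and $s\in\Sp$, where $\nu=\pi(\uarg\mid B)$. Thus balls are regular. On the other hand, the displacement over $\ell$ steps is tight uniformly in $(s,x)$, so $\inf_s\delta_\ell(s,x)\to1$ as $|x|\to\infty$. This identifies $\Rec^c$.

It remains to prove \ref{a:mixing}. We work in $L^2(\pi)$, with constants independent of $s$. Each $P_s$ is self-adjoint. It is also positive semidefinite, because $\phi_s(x-y)\min\{\pi(x),\pi(y)\}$ is a product of positive semidefinite kernels; see also \cite[Lemma 3.1]{baxendale}. Let $\mathcal E_s(f)=\langle f,(I-P_s)f\rangle$. Since $\phi_{\lambda I}\le(\Lambda/\lambda)^{d/2}\phi_s$, we have $\mathcal E_{\lambda I}\le c\,\mathcal E_s$. Using $I-P_{\lambda I}^n\le n(I-P_{\lambda I})$, we get for bounded $f$ and $n\ge1$
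$$
\|\bar f\|_2^2\le n\mathcal E_{\lambda I}(f)+\langle\bar f,P_{\lambda I}^n\bar f\rangle\le cn\,\mathcal E_s(f)+cn^{-r_0}\|f\|_\infty^2.
$$

Fix a ball $B$ and define the sub-Markov kernel $T_sf=P_sf-\epsilon\one_B\nu(f)$. The map $f\mapsto\one_B\nu(f)$ is an orthogonal projection, so $T_s$ is self-adjoint with spectrum in $[-1/2,1]$. Therefore
$$
\|f\|_2^2-\|P_sf\|_2^2\ge\mathcal E_s(f),\qquad\|f\|_2^2-\|T_sf\|_2^2\ge\tfrac12\big(\mathcal E_s(f)+\epsilon\pi(B)\nu(f)^2\big).
$$
We also have $\|f\|_2^2\le c(\|\bar f\|_2^2+\nu(f)^2)$. Combining these bounds gives
$$
\|f\|_2^2\le cn\big(\|f\|_2^2-\|Tf\|_2^2\big)+cn^{-r_0}\|f\|_\infty^2,
$$
with $c\ge1$, both for $T=T_s$ and bounded $f$, and for $T=P_s$ and bounded centred $f$. Applying this to $f,Tf,T^2f,\ldots$ yields $\|T^kf\|_2^2\le(e^{-k/(cn)}+cn^{-r_0})\|f\|_\infty^2$. The choice $n=\lceil k^{r/r_0}\rceil$ gives $\|T^kf\|_2^2\le ck^{-r}\|f\|_\infty^2$.

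It follows that $\pi(T_s^{2k}1)=\|T_s^k1\|_2^2\le ck^{-r}$. With $w=\ud\nu/\ud\pi$, it also follows that
$$
|\nu P_s^{2k}f-\pi(f)|=|\langle P_s^k\bar w,P_s^k\bar f\rangle|\le ck^{-r}\|f\|_\infty.
$$
Now $T_s^{2k}1(x)$ is the probability that the chain started at $x$ does not regenerate from $\nu$ within $2k$ steps. Splitting at the first regeneration gives $\delta_{4k}(s,x)\le T_s^{2k}1(x)+\dtv(\nu P_s^{2k},\pi)$. Integrating with respect to $\pi$ proves \ref{a:mixing}.
\end{proof}

\begin{corollary}\label{cor:rwm}
Suppose that \ref{a:markov}, \ref{a:steps} and \ref{a:rwm} hold with $\alpha(r_0+1)>3/2$, and let $\varphi\in L^b(\pi)$ with $b>1$. Then, almost surely, either $|X_n|\to\infty$ or \eqref{eq:lln} holds. Containment holds if and only if $\P(|X_n|\to\infty)=0$. If $(\alpha-1/2)(r_0+1)>1$, then Theorem \ref{thm:exact} applies as well.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:rwm} with $r$ close to $r_0$, and then Theorem \ref{thm:main}.
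\end{proof}

\begin{example}[Adaptive Metropolis]
Let $S_k$ be the Frobenius projection onto $\Sp$ of a fixed multiple of the empirical covariance of the truncated samples $X_i\one(|X_i|\le\log(i+2))$, $i\le k$. The increments are $O(k^{-1}\log^2k)$, so \ref{a:steps} holds for every $\alpha<1$. The dichotomy of Corollary \ref{cor:rwm} therefore holds if $r_0>1/2$, and Theorem \ref{thm:exact} applies if $r_0>1$.
\end{example}

\begin{example}[Robust adaptive Metropolis]
Consider the algorithm of \cite{vihola-ram} with step sizes $k^{-2/3}$, where updates which leave $\Sp$ are rejected as in \cite{laitinen-vihola}. It satisfies \ref{a:steps} with $\alpha=2/3$, and the two conditions become $r_0>5/4$ and $r_0>5$.
\end{example}

\section{Sharpness of the thresholds}
\label{sec:sharp}

We verify \ref{a:mixing} in our examples with a standard fact \cite[Section II.4]{lindvall}. If the cycle lengths of an aperiodic renewal process have a finite moment of order $1+r$, then the first common renewal time of two independent stationary copies has a finite moment of order $r$. By the coupling inequality, a chain which regenerates along such a process has $\beta$-mixing coefficients $O(n^{-r})$, with a constant depending only on the cycle length distribution.

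The exponent $3/2$ has a simple explanation. Over $N$ iterations around time $t$, adaptation can displace a random walk by about $N^2t^{-\alpha}$. This beats the fluctuations $\sqrt N$ once $N\gg t^{2\alpha/3}$. A chain with mixing rate $n^{-r}$ can have excursions of length about $t^{1/(1+r)}$ by time $t$. If $\alpha(r+1)<3/2$, these excursions are long enough to be steered.

\begin{theorem}\label{thm:sharp-1}
Let $\alpha\in(0,1]$ and $r>0$.
\begin{enumerate}[(i)]
\item\label{it:below} If $\alpha(r+1)<3/2$, there is an algorithm satisfying \ref{a:markov}--\ref{a:mixing}, with $\Sp$ a compact interval, $S_k\to0$ and $\P(\Rec)=1$, for which containment fails and \eqref{eq:lln} fails almost surely for an indicator function.
\item\label{it:escape} For any $\alpha$ and $r$, there is an algorithm satisfying \ref{a:markov}--\ref{a:mixing} for which \eqref{eq:lln} fails with positive probability for an indicator function.
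\end{enumerate}
\end{theorem}
\begin{proof}
We first construct the transitions. Let $r'>r$, $w=2^{-(1+r')}$ and $N_\ell=2^\ell$. The state space consists of a point $o$ and the triples $(\ell,i,u)$, where $\ell\ge1$, $0\le i\le N_\ell$ and $u\in\R/\mathbb Z$, identified with $[-1/2,1/2)$. We call the states with a given $\ell$ a \emph{corridor}. Entering it means moving to $(\ell,0,u)$ with a fresh uniform $u$. For $s\in\Sp=[-2,2]$, draw $U\sim N(s,1)$ and move as follows:
\begin{itemize}
\item from $o$, stay or enter corridor $1$, each with probability $1/2$;
\item from $(\ell,i,u)$ with $i<N_\ell$, move to $\big(\ell,\,i+1,\,u+U/(\ell\sqrt{N_\ell})\big)$;
\item from $(\ell,N_\ell,u)$, enter corridor $\ell+1$ if $|u|\le w/2$, and otherwise return to $o$.
\end{itemize}
The measure with mass $2$ at $o$ and density $w^{\ell-1}$ at $(\ell,i,u)$ is finite and invariant for every $s$. Let $\pi$ be its normalisation. Assumption \ref{a:smooth} holds as in Example \ref{ex:jitter}. For any fixed $s$, each corridor leads to the next with probability $w$. So the return time to $o$ is aperiodic, its law does not depend on $s$, and it has a moment of order $1+r$. This gives \ref{a:mixing}.

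Our algorithms keep $S_k=0$, except when they \emph{steer} a corridor. If a steered corridor starts at $(\ell,0,u)$ at time $k$, we set
$$
S_{k+i}=-4u\ell N_\ell^{-3/2}\min\{i,N_\ell-i\},\qquad0\le i\le N_\ell.
$$
In absolute value, these parameters are at most $\ell N_\ell^{-1/2}\le2$, and their increments are at most $2\ell N_\ell^{-3/2}$. They sum to $-u\ell\sqrt{N_\ell}$, so the final position is $N(0,\ell^{-2})$ modulo one. A steered corridor therefore leads back to $o$ with probability less than one, and at most $4/(w\ell)^2$. To define $S_k$ on all of $\Omega$, we freeze it as soon as the path becomes inconsistent with the initial state or the moves above.

For \eqref{it:below}, choose $r'$ and $\zeta$ with $2\alpha/3<\zeta<1/(1+r')$, and let $X_0=o$. Steer corridor $\ell$ exactly when the time $t$ of the latest visit to $o$ satisfies $t^\zeta\le N_\ell\le t$. Such corridors are completed by time $4t$, and their increments are at most $2t^{-3\zeta/2}\log_2t\le c\,t^{-\alpha}$. Hence \ref{a:steps} holds. Also $S_k\to0$, because only long corridors are steered at late times. Each excursion from $o$ has finitely many steered corridors, and therefore ends almost surely. Since $\{o\}$ is regular, $\P(\Rec)=1$.

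Let $\kappa=\zeta(1+r')<1$, and suppose that $X_t=o$ with $t$ large. With conditional probability at least $t^{-\kappa}/2$, the chain leaves $o$ at once and reaches the first steered corridor. It then passes all steered corridors with probability at least $1/2$, because $\sum_\ell\ell^{-2}<\infty$. In that case it enters a corridor longer than $t$, and cannot return before time $2t$. So, for large $n$, each visit to $o$ in $[n,2n)$ is the last one in this interval with conditional probability at least $(2n)^{-\kappa}/4$. The number $Y_n$ of such visits thus satisfies $\E[Y_n]\le4(2n)^\kappa$. It follows that $\sum_i2^{-i}Y_{2^i}<\infty$ almost surely, and hence
$$
\frac1n\sum_{k=1}^n\one(X_k=o)\to0<\pi(\{o\})\qquad\text{almost surely.}
$$
Containment fails, since by \eqref{eq:marginal}, which uses only \ref{a:markov}--\ref{a:steps}, it would imply $\P(X_n=o)\to\pi(\{o\})$.

For \eqref{it:escape}, start at $(1,0,0)$ and steer every corridor until the first visit to $o$. Steered corridor $\ell$ is completed by time $3N_\ell$, so \ref{a:steps} holds even with $\alpha=1$. The probabilities of returning are summable and less than one, so with positive probability $o$ is never visited.
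\end{proof}

The second threshold comes from two competing demands. Blocks must be long enough for the chain to forget its state, and short enough for the parameter to appear constant.

\begin{theorem}\label{thm:sharp-2}
Let $\alpha\in(0,1]$ and $r>0$ satisfy $(\alpha-1/2)(r+1)<1$. Then there is an algorithm satisfying \ref{a:markov}--\ref{a:mixing} and $\P(\Rec)=1$ whose law is singular to every blockwise stationary law.
\end{theorem}
\begin{proof}
Choose $r'>r$ and $\zeta\in(0,\alpha)$ with $\alpha-1/2<\zeta<1/(1+r')$. The state is $X=(D,V,B)$. The counter $D$ decreases by one until it reaches zero. From zero it moves to $\xi-1$, where $\xi$ is a fresh cycle length with $\P(\xi\ge n)=n^{-1-r'}$ for $n\ge1$. At this step the label $V$ is redrawn uniformly on $[0,1]$, and at other steps it is kept. Independently, the sign $B\in\{-1,1\}$ flips with probability $s\in\Sp=[1/4,3/4]$. These transitions have a common invariant law $\pi$, and satisfy \ref{a:smooth} and \ref{a:mixing}.

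Let $X_0\sim\pi$ and $S_k=W(\sum_{i=1}^ki^{-\alpha})$, where $W$ is a triangular wave with slopes $\pm1$ and range $\Sp$. Then \ref{a:steps} holds. The parameters are deterministic, so $X_k\sim\pi$ for all $k$. By \ref{a:mixing}, $\P(\Rec^c)\le C\ell^{-r}$ for every $\ell$, that is, $\P(\Rec)=1$.

Let $\Q$ be blockwise stationary with times $t_j$. Suppose first that, for infinitely many $n$, blocks of length at most $n^\zeta$ cover at least half of $[n,2n)$. For such $n$, let $J$ be the set of integers in the intervals $[t_j-n^\zeta,t_j)$, where $j$ ranges over the short blocks meeting $[n,2n)$. A translate of $J$ covers these blocks, so $|J|\ge n/2$. By \eqref{eq:l1-decay} and Chebyshev's inequality, with $\P$-probability tending to one, $D_k=0$ for at least $cn$ times $k\in J$. The successive cycles started from these times are independent, and each is longer than $3n^\zeta$ with probability at least $cn^{-\zeta(1+r')}$. So with probability tending to one, some of them is that long, which forces $V_{t_j}=V_{t_{j+1}}$ for one of the short blocks. Hence the event $\{V_{t_j}=V_{t_{j+1}}\text{ infinitely often}\}$ has $\P$-probability one. Its $\Q$-probability is zero, because the labels $V_{t_j}$ are eventually independent and uniform.

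Otherwise, for all large $n$, blocks longer than $n^\zeta$ cover at least half of $[n,2n)$. Let $\ell=\lfloor n^\zeta/100\rfloor$. The sequence $S_k$ changes direction $O(n^{1-\alpha})=o(n/\ell)$ times in $[n,2n)$. We can therefore find in $[n,2n)$ at least $cn/\ell$ disjoint stretches of $2\ell$ transitions, each lying inside one block and containing no change of direction. In each stretch, count the flips of $B$ in the half where $S_k$ is larger, and subtract the flips in the other half. Let $T_n$ be the total. Under $\P$, the variance of $T_n$ is at most $n$ and its mean is at least $cn^{1+\zeta-\alpha}$, where $1+\zeta-\alpha>1/2$. Under $\Q$, the flips inside block $j$ are independent and identically distributed given $\F_{t_{j-1}}$, so the contribution of this block is conditionally centred. Separating even and odd blocks shows that $T_n$ has second moment at most $2n$. Chebyshev's inequality gives $\dtv(\P,\Q)=1$.
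\end{proof}

\section{Discussion}
\label{sec:discussion}

For smooth algorithms above the threshold $\alpha(r+1)=3/2$, Theorem \ref{thm:main} splits the question of validity in two. The quantitative part concerns only non-adaptive chains in stationarity, where functional inequalities and comparison arguments are available. The part which concerns the adaptive process is qualitative: it must not escape. Above the second threshold, Theorem \ref{thm:exact} shows that the probability of escape is exactly the limiting distance from the exactly stationary samplers $\Q^m$. Together with Proposition \ref{prop:air}, it extends the observation of \cite{laitinen-vihola}, that convergent continuous and increasingly rare adaptations are equally efficient asymptotically, to a comparison of whole trajectories.

The strong law can be localised, which is useful for unconstrained algorithms. Suppose that \ref{a:smooth} and \ref{a:mixing} hold only on a Borel subset $\Sp_0\subset\Sp$ containing $S_0$, and that $\alpha(r+1)>3/2$. Let $E$ be the event that $S_k\in\Sp_0$ and $\|S_k-S_{k-1}\|\le Ck^{-\alpha}$ for all $k\ge1$. Then Theorem \ref{thm:main}\eqref{it:slln} holds on $\Rec\cap E$. Indeed, the algorithm which freezes its parameter just before the first violation satisfies \ref{a:markov}--\ref{a:mixing}, and the two laws agree on $E$.

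Some questions remain. We have not settled the cases of equality in the two thresholds. The transitions in Theorem \ref{thm:sharp-1} are not reversible, and reversible families may admit a lower threshold. The second threshold is sharp for the approximation of the whole trajectory, but we do not claim that it is necessary for a central limit theorem. Finally, \ref{a:smooth} can fail when the acceptance probability depends on the parameter. Jittering restores it, but it would be useful to know how far it can be weakened without modifying the algorithm.

\end{document}
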